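\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hnull}{\mathcal{H}_0}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\est}{\widehat{\mathrm{FWER}}}

\title{\bf Familywise Error Rate Control under Interactive Unmasking,\\ by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the i-FWER test of Duan, Ramdas and Wasserman controls the familywise error rate (FWER). The test lets an analyst discard hypotheses in a data-dependent order, and the earlier proofs describe the distribution of the hidden data after this reordering. We show that no such description is needed. If there are few nulls, the \v{S}id\'ak bound applies. If there are many, the first move of the analyst cannot remove an error, and induction applies. The proof covers uniform and conservative nulls at once. It extends to $k$-FWER, to other masking functions, and to an analyst who is also shown the running error estimate.
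\end{abstract}

\section{Introduction}

A study that tests many hypotheses must guard against discoveries that arise by chance. Suppose that hypotheses indexed by $[n]:=\{1,\ldots,n\}$ have $p$-values $P_1,\ldots,P_n$, and that an unknown subset $\Hnull\subseteq[n]$ of them, the \emph{nulls}, are true. If a procedure rejects $V$ nulls, its \emph{familywise error rate} is
\[
\mathrm{FWER}:=\PP(V\geq 1),
\]
which we want to be at most a given level $\alpha\in(0,1)$.

Classical procedures are fixed before the data are seen. The \emph{i-FWER test} of \citet{duan} is more permissive. It hides one bit of every $p$-value and shows the rest to an analyst, who discards hypotheses one at a time and learns the bit of each discarded hypothesis. Their main theorem says that, for independent nulls, FWER is controlled however the analyst makes these choices.

The obstacle to a proof is that the surviving hypotheses form a random set, which depends on the hidden bits. The \emph{first} choice, however, is made before any bit is seen. Our proof examines only that choice, and has three steps:
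\begin{enumerate}
\item \textbf{Conditioning.} We fix everything except the bits of the nulls, which are then independent coin flips.
\item \textbf{Few nulls.} With probability at least $1-\alpha$, no null is eligible for rejection.
\item \textbf{Many nulls.} If an error is possible before the first move, then one is possible after it. We therefore make the move, and face the same problem with one hypothesis fewer.
\end{enumerate}

Section~\ref{sec:test} describes the test, states the theorem and reviews the earlier proofs. Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:ext} states three extensions, which are proved in the appendices.

\section{The interactive test and its FWER control}\label{sec:test}

Fix $p_*\in(0,1)$. Each $p$-value is split into a \emph{bit} and a \emph{masked $p$-value},
\[
h(P_i)=\begin{cases}1,&P_i<p_*,\\-1,&P_i\geq p_*,\end{cases}
\qquad
g(P_i)=\min\Big\{P_i,\ \frac{p_*}{1-p_*}(1-P_i)\Big\},
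\]
which together determine $P_i$. We call an index \emph{positive} or \emph{negative} according to its bit, and write $\R^+$ and $\R^-$ for the positive and negative members of a set $\R$.

Starting from $\R_0=[n]$, at step $t\geq1$ the analyst excludes an index $i_t^*\in\R_{t-1}$, sets $\R_t=\R_{t-1}\setminus\{i_t^*\}$, and unmasks the bit of $i_t^*$. The \emph{selection rule} for $i_t^*$ may be any measurable function of fixed side information, all the masked $p$-values, the indices and bits unmasked so far, and a random seed independent of the data. The test stops the first time that
\begin{equation}\label{eq:est}
\est_t:=1-(1-p_*)^{|\R_t^-|+1}\leq\alpha,
\end{equation}
and rejects $\R_t^+$. If this never happens, it rejects nothing. Let $v\geq0$ be the largest integer with $1-(1-p_*)^v\leq\alpha$. Then \eqref{eq:est} says exactly that $|\R_t^-|<v$.

The only property that we need of an individual null $p$-value is
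\begin{equation}\label{eq:null}
\PP\big(h(P_i)=1\mid g(P_i)\big)\leq p_*\quad\text{almost surely}.
\end{equation}

\begin{remark}\label{rmk:null}
Uniform $p$-values satisfy \eqref{eq:null}, and so do many conservative ones. Let $P$ have density $f$, and for $0\leq a<p_*$ put $a'=1-\frac{1-p_*}{p_*}a$. The pair $(g(P),h(P))$ has density $f(a)$ at $(a,1)$ and $\frac{1-p_*}{p_*}f(a')$ at $(a,-1)$, so
\[
\PP\big(h(P)=1\mid g(P)=a\big)=\frac{p_*f(a)}{p_*f(a)+(1-p_*)f(a')}.
\]
This is at most $p_*$ when $f(a)\leq f(a')$, which is the \emph{mirror-conservativeness} of \citet{duan} and holds for every nondecreasing density. Discrete $p$-values are discussed in Appendix~\ref{apd:discrete}.
\end{remark}

The following is Theorem~1 of \citet{duan}, including its extension to conservative nulls.

\begin{theorem}\label{thm:main}
Let the null $p$-values satisfy \eqref{eq:null}, be mutually independent, and be jointly independent of the non-null $p$-values. Then, for every selection rule, the i-FWER test has
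\[
\mathrm{FWER}\leq1-(1-p_*)^v\leq\alpha.
\]
\end{theorem}

\begin{remark}
The non-null $p$-values may have any joint distribution. Random side information is allowed if the assumptions hold conditionally on it. The proof bounds the chance of an error at \emph{any} step satisfying \eqref{eq:est}, so the analyst may also exclude hypotheses in batches, stop at $t=0$, or stop late.
\end{remark}

\paragraph{Related work.}
Masking was introduced by \citet{adapt} and \citet{star} for control of the false discovery rate. Our conditioning step is the one used by \citet{adapt}, and has its origin in the analysis of knockoff signs by \citet{bc}. The calculation in Remark~\ref{rmk:null} is from \citet{duan}. Conditioning on the first query is a standard way to analyze a decision tree.

We know of two earlier proofs of Theorem~\ref{thm:main}, both in \citet{duan}. The one in their Appendix~B adapts a negative binomial comparison that \citet{js} gave for a fixed ordering. It studies the reordered bits, reverses time, introduces weights for the non-nulls, and couples conservative nulls to uniform ones. This takes two lemmas and five corollaries.

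The shorter one, in their Appendix~C.1, is credited there to Jelle Goeman and is the closest work to ours. It is written for uniform nulls, and has four parts: (a)~for each $U\subseteq[n]$, it applies the test of \citet{sidak} to the $v$ members of $U$ excluded last; (b)~it justifies this test by stating that the selected set is independent of its own bits; (c)~it invokes closed testing \citep{marcus}; and (d)~it shows that the closed procedure rejects whatever the i-FWER test rejects. We take two ingredients from it. They are the \v{S}id\'ak bound, and the observation in~(d) that a set with fewer than $v$ negatives has a positive index among any $v$ of its members.

Our contribution is to use that observation to delete the first step of the algorithm. One could shorten Goeman's proof by considering only $U=\Hnull$, but part~(b) would remain, and that is the part which handles the interaction. It needs its own argument, and for conservative nulls it also needs a different statement.\footnote{Take $v=1$ and two nulls, with $P_1$ uniform on $[0,1]$ and $P_2$ uniform on $[p_*,1]$, and exclude the one with the larger masked $p$-value. The survivor is positive with probability $p_*$ if it is the first null, and with probability $0$ if it is the second.} The induction has no counterpart of~(b): it uses independence only for non-random sets of indices. It also needs no local tests, closure principle, martingale or coupling.

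\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Ignore the stopping criterion and let the selection rule run until $\R_n=\emptyset$, excluding the smallest remaining index wherever the rule is unspecified. Call a set \emph{bad} if it contains fewer than $v$ negative indices and at least one positive null. A false rejection requires some $\R_t$ to be bad.

Condition on the masked $p$-values, the non-null $p$-values and the seed. The non-null bits become constants, and by the assumptions,
\begin{enumerate}
\item[(i)] the bits are independent, and each null is positive with probability at most $p_*$;
\item[(ii)] each excluded index is a fixed function of the bits unmasked before it.
\end{enumerate}
It suffices to show that any $n$ bits and any rule satisfying (i) and (ii) obey
\begin{equation}\label{eq:claim}
\PP(\text{one of }\R_0,\ldots,\R_n\text{ is bad})\leq1-(1-p_*)^v.
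\end{equation}
We use induction on $n$, with $v$ and $p_*$ fixed.

\medskip\noindent\textbf{Case 1: at most $v$ nulls} (this includes $n=0$). With probability at least $(1-p_*)^v$ all the nulls are negative, and then no set is bad.

\medskip\noindent\textbf{Case 2: more than $v$ nulls.} Now $\R_1$ contains at least $v$ nulls. If $\R_0$ is bad, then $\R_1$ has fewer than $v$ negatives, so one of its nulls is positive and $\R_1$ is bad too. Hence we may omit $\R_0$ from the event in \eqref{eq:claim}. By (ii), the first excluded index is not random. Given its bit, the other $n-1$ bits and the rest of the rule again satisfy (i) and (ii). By induction, the conditional probability that one of $\R_1,\ldots,\R_n$ is bad is at most $1-(1-p_*)^v$. Averaging over that bit gives \eqref{eq:claim}.
\end{proof}

\section{Extensions of the argument}\label{sec:ext}

The first two extensions recover further guarantees of \citet{duan}. The third gives the analyst more information than their protocol does.

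\subsection{Control of $k$-FWER}

To bound $\PP(V\geq k)$, we only move the boundary between the two cases from $v$ to $v+k-1$. The proof is in Appendix~\ref{apd:k}.

\begin{theorem}\label{thm:k}
Under the assumptions of Theorem~\ref{thm:main}, for all integers $v,k\geq1$,
\begin{equation}\label{eq:k}
\PP\big(\exists t:\ |\R_t^-|<v\text{ and }|\R_t^+\cap\Hnull|\geq k\big)\leq\PP\big(\mathrm{Bin}(v+k-1,p_*)\geq k\big).
\end{equation}
Consequently, $\PP(V\geq k)\leq\alpha$ if the stopping criterion \eqref{eq:est} is replaced by $\beta_k(|\R_t^-|)\leq\alpha$, where
\[
\beta_k(r):=1-\sum_{j=0}^{k-1}\binom{r+j}{j}(1-p_*)^{r+1}p_*^j.
\]
\end{theorem}

The right side of \eqref{eq:k} is the probability of at least $k$ successes before the $v$-th failure in independent $\mathrm{Bernoulli}(p_*)$ trials. Thus the negative binomial domination of $V$, on which the first earlier proof rests, follows as well.

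\subsection{Other masking functions}

Let $0<p_l\leq p_u<1$ and $c=p_l/(1-p_u)$. Set $h(P)=1$ for $P<p_l$, $h(P)=-1$ for $P>p_u$, and $h(P)=0$ otherwise. An index with $h(P_i)=0$ is neither positive nor negative. Set $g(P)=P$ for $P\leq p_u$, and for $P>p_u$ use either
\[
g(P)=c(1-P)\quad(\text{``gap''})\qquad\text{or}\qquad g(P)=c(P-p_u)\quad(\text{``gap-railway''}).
\]
Up to the convention at the threshold, taking $p_l=p_u=p_*$ gives the ``tent'' masking of Section~\ref{sec:test} and the ``railway'' masking, respectively. Appendix~\ref{apd:mask} treats all four together.

\begin{corollary}\label{cor:mask}
Let the null $p$-values have nondecreasing densities and satisfy the independence assumptions of Theorem~\ref{thm:main}. For each of these maskings, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:k} hold with $\widetilde p=p_l/(p_l+1-p_u)$ in place of $p_*$ in the estimates and bounds.
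\end{corollary}

\subsection{Showing the error estimate to the analyst}

In \citet{duan}, the count $|\R_t^-|$ decides when to stop, but may not be used for selection. An analyst who watches $\est_t$ learns this count, and given the count the bits are no longer independent. The procedure of \citet{adapt} for the false discovery rate does let the analyst see such a count. Adding an exchange argument to the induction shows that the i-FWER test can do the same (see Appendix~\ref{apd:watch}).

\begin{theorem}\label{thm:watch}
Theorem~\ref{thm:main} remains true if $i_t^*$ may also depend on $\est_0,\ldots,\est_{t-1}$.
\end{theorem}

\section{Discussion}

The validity of the i-FWER test follows from one counting observation and the product rule for a fixed family of independent bits. While more than $v$ nulls remain, each move of the analyst turns the problem into a smaller copy of itself, with no loss in the bound. Once at most $v$ remain, the \v{S}id\'ak bound holds whatever the analyst does. Non-nulls and conservative nulls require no separate treatment, since they fit into (i) and (ii) from the start.

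\begin{thebibliography}{9}

\bibitem[Barber and Cand\`es(2015)]{bc}
Barber, R.~F. and E.~J. Cand\`es (2015).
Controlling the false discovery rate via knockoffs.
\emph{The Annals of Statistics} 43(5), 2055--2085.

\bibitem[Duan et~al.(2020)]{duan}
Duan, B., A.~Ramdas, and L.~Wasserman (2020).
Familywise error rate control by interactive unmasking.
\emph{Proceedings of the 37th International Conference on Machine Learning}, PMLR 119, 2720--2729.
Appendix references are to arXiv:2002.08545, version of April 2021.

\bibitem[Janson and Su(2016)]{js}
Janson, L. and W.~Su (2016).
Familywise error rate control via knockoffs.
\emph{Electronic Journal of Statistics} 10(1), 960--975.

\bibitem[Lei and Fithian(2018)]{adapt}
Lei, L. and W.~Fithian (2018).
AdaPT: an interactive procedure for multiple testing with side information.
\emph{Journal of the Royal Statistical Society, Series B} 80(4), 649--679.

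\bibitem[Lei et~al.(2017)]{star}
Lei, L., A.~Ramdas, and W.~Fithian (2017).
STAR: a general interactive framework for FDR control under structural constraints.
arXiv:1710.02776.

\bibitem[Marcus et~al.(1976)]{marcus}
Marcus, R., E.~Peritz, and K.~R. Gabriel (1976).
On closed testing procedures with special reference to ordered analysis of variance.
\emph{Biometrika} 63(3), 655--660.

\bibitem[{\v{S}}id{\'a}k(1967)]{sidak}
{\v{S}}id{\'a}k, Z. (1967).
Rectangular confidence regions for the means of multivariate normal distributions.
\emph{Journal of the American Statistical Association} 62(318), 626--633.

\end{thebibliography}

\appendix

\section{Discrete null $p$-values}\label{apd:discrete}

Let $P$ have probability mass function $f$, and let $a'$ be as in Remark~\ref{rmk:null}. There is now no Jacobian factor, so $\PP(h(P)=1\mid g(P)=a)=f(a)/(f(a)+f(a'))$. Condition \eqref{eq:null} is therefore equivalent to
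\begin{equation}\label{eq:discrete}
(1-p_*)f(a)\leq p_*f(a')\quad\text{for all }0\leq a<p_*,
\end{equation}
and Theorem~\ref{thm:main} covers all such nulls.

Appendix~A of \citet{duan} states the unweighted condition $f(a)\leq f(a')$ for mass functions as well as for densities. For mass functions it agrees with \eqref{eq:discrete} when $p_*=1/2$, but in general it does not imply FWER control, as the following example shows.

Take $\alpha=p_*=0.2$, so that $v=1$. Let three independent null $p$-values take the values $0.1$, $0.6$ and $1$ with probabilities $0.1$, $0.1$ and $0.8$. They are stochastically larger than uniform and satisfy the unweighted condition. We have $g(0.1)=g(0.6)=0.1$ and $g(1)=0$. With probability $1-0.8^3$ some masked $p$-value equals $0.1$; let the analyst exclude the first such hypothesis last. It is positive with conditional probability $1/2$, in which case the test stops by step~$2$ and rejects it. Hence $\mathrm{FWER}\geq(1-0.8^3)/2=0.244>\alpha$.

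\section{Proof of Theorem~\ref{thm:k}}\label{apd:k}

\begin{proof}
Condition as in Section~\ref{sec:proof}, so that (i) and (ii) hold. Put $m=v+k-1$, and now call a set bad if it contains fewer than $v$ negative indices and at least $k$ positive nulls. We prove \eqref{eq:k} by induction on $n$.

\medskip\noindent\textbf{Case 1: at most $m$ nulls.} The number of positive nulls is a sum of at most $m$ independent Bernoulli variables with means at most $p_*$. It reaches $k$ with probability at most $\PP(\mathrm{Bin}(m,p_*)\geq k)$, and otherwise no set is bad.

\medskip\noindent\textbf{Case 2: more than $m$ nulls.} If $\R_0$ is bad, then $\R_1$ has at least $m$ nulls and at most $v-1$ negatives. It therefore has at least $k$ positive nulls, and is bad. As before, we omit $\R_0$, condition on the first unmasked bit, apply the induction hypothesis and average. This proves \eqref{eq:k}.

\medskip
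For the second statement, $\beta_k(r)$ is the probability of at least $k$ successes before failure number $r+1$, so $\beta_k(r)=\PP(\mathrm{Bin}(r+k,p_*)\geq k)$. This increases to $1$ with $r$. Let $v$ be the least $r\geq0$ with $\beta_k(r)>\alpha$, so that the stopping criterion reads $|\R_t^-|<v$. If $v=0$, nothing is rejected. Otherwise \eqref{eq:k} gives $\PP(V\geq k)\leq\beta_k(v-1)\leq\alpha$.
\end{proof}

\section{Proof of Corollary~\ref{cor:mask}}\label{apd:mask}

\begin{proof}
Let a null $p$-value $P$ have nondecreasing density $f$. For $0<a<p_l$, let $a'$ be the point of $(p_u,1)$ with $g(a')=a$. The pair $(g(P),h(P))$ has density $f(a)$ at $(a,1)$ and $f(a')/c$ at $(a,-1)$. Since $f(a)\leq f(a')$, we get, as in Appendix~F of \citet{duan},
\[
\PP\big(h(P)=1\mid g(P)=a\big)=\frac{f(a)}{f(a)+f(a')/c}\leq\frac{c}{1+c}=\widetilde p.
\]
The conditioning of Section~\ref{sec:proof} almost surely determines the indices with $h(P_i)=0$ and their $p$-values. For the analysis only, relabel these indices as positive non-nulls. This changes neither the negative indices nor the positive nulls, so the same sets are bad. Now (i) and (ii) hold with $\widetilde p$ in place of $p_*$, and both inductions apply. Conventions at the thresholds do not matter, because the nulls have densities and the non-null bits are constants.
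\end{proof}

\section{Proof of Theorem~\ref{thm:watch}}\label{apd:watch}

The idea is to condition on the number of negatives, and to compare every selection rule with one fixed set of nulls.

\begin{proof}
Condition and define bad sets as in Section~\ref{sec:proof}. Then (i) holds; let $q_i$ be the probability that index $i$ is positive. Rank the nulls once and for all in nonincreasing order of $q_i$. For a set $\R$, let $T(\R)$ consist of its first $v$ nulls in this ranking, or of all its nulls if it has fewer than $v$. Let $A(\R)$ be the event that $T(\R)$ contains a positive index.

For each $s$ with $\PP(|\R_0^-|=s)>0$, let $\PP_s$ be the law of the bits given $|\R_0^-|=s$. The estimates shown to the analyst are determined by $s$ and the unmasked bits, so (ii) holds under $\PP_s$. We claim that
\begin{equation}\label{eq:watch}
\PP_s(\text{one of }\R_0,\ldots,\R_n\text{ is bad})\leq\PP_s\big(A(\R_0)\big).
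\end{equation}
The set $T(\R_0)$ does not depend on $s$, so averaging \eqref{eq:watch} over $s$ gives the bound $\PP(A(\R_0))\leq1-(1-p_*)^v$ and proves the theorem. We prove \eqref{eq:watch} by induction on $n$, for all $s$ and all rules satisfying (ii).

\medskip\noindent\textbf{Case 1: at most $v$ nulls.} Then $T(\R_0)$ contains every null, so $A(\R_0)$ occurs whenever some set is bad.

\medskip\noindent\textbf{Case 2: more than $v$ nulls.} As in Section~\ref{sec:proof}, we may omit $\R_0$ from the event on the left of \eqref{eq:watch}. Under $\PP_s$, the first excluded index $i$ is not random. Given its bit, the bits in $\R_1$ follow their product law conditioned on having $s$ negatives (if $i$ is positive) or $s-1$ negatives (if $i$ is negative). By the induction hypothesis and averaging, the left side of \eqref{eq:watch} is at most $\PP_s(A(\R_1))$.

It remains to show that $\PP_s(A(\R_1))\leq\PP_s(A(\R_0))$. If $i\notin T(\R_0)$, the two events coincide. Otherwise $T(\R_1)$ is obtained from $T(\R_0)$ by replacing $i$ with a null $j$ such that $q_j\leq q_i$. On $A(\R_1)\setminus A(\R_0)$, the index $j$ is positive and all of $T(\R_0)$ is negative. Exchanging the bits of $i$ and $j$ maps this event injectively into $A(\R_0)\setminus A(\R_1)$ and preserves the number of negatives. In the probability of an outcome, it replaces the factor $q_j(1-q_i)$ by $q_i(1-q_j)$, which is at least as large. The inequality follows.
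\end{proof}

\end{document}
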